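# Generalization in Federated Learning: Optimal Bounds from a Product of Conditional Mutual Informations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of federated learning (FL) splits into a participation gap and an out-of-sample gap. Wang, Long and Mao (2025) control it by $\sqrt{2a}+\sqrt{2b}$, where $a$ and $b$ are the conditional mutual information (CMI) about client participation and about sample membership. We show that these two quantities multiply. For bounded losses and $n$ examples per client, the error is at most
$$5\sqrt a\,\big(\sqrt b+n^{-1/2}+\sigma+\tau\sqrt a\big),$$
where $\sigma$ and $\tau$ measure how much risks differ across clients. We then determine the worst-case error as a function of $(a,b,\sigma,\tau,n)$ up to universal constants, for bounded losses and for losses with only $p\ge2$ finite moments. For client hierarchies of any depth, we bound the expected absolute gap by products of the CMI at adjacent levels, and give a lower bound that matches up to a factor depending only on the depth.

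## 1 Introduction

In federated learning (FL), a server builds one model from data held by many clients (McMahan et al., 2017). The clients have different distributions, and the model is often deployed on clients that took no part in training. Yuan et al. (2022) therefore distinguish the *out-of-sample gap*, which concerns new data of known clients, from the *participation gap*, which concerns new clients.

Information-theoretic analysis (Xu & Raginsky, 2017) relates such gaps to what a model reveals about its training data. Building on the conditional mutual information (CMI) of Steinke & Zakynthinou (2020), Wang et al. (2025) introduce a superclient construction and bound each gap by the square root of its own CMI term. Filatrella et al. (2026) strengthen this result using Wasserstein distances and extend it to deeper hierarchies.

Both results treat each level separately and add the outcomes, which loses in two ways. First, a model that reveals who participated makes the client term large, even when all clients have the same risk. Second, a model that hides who participated gets no credit for this in the sample term.

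In this work, we analyze the levels jointly and remove both losses. Our contributions are the following.

- With the CMI terms of Wang et al. (2025), we replace their sum by a product (cf. Theorem 3.1). The bound adapts to heterogeneity. It also covers heavy-tailed losses, an extension they leave as future work.
- We determine the worst-case error for all values of the two CMI terms, up to universal constants (cf. Theorem 3.2).
- For hierarchies of any depth, we bound the expected *absolute* gap by products of adjacent CMI terms, with a corresponding lower bound (cf. Theorem 4.1).
- We obtain a faster rate for selective model aggregation (cf. Corollary 5.1). We also give a problem on which our bound has the correct order $n^{-1/2}$ while both earlier bounds are at least $1/2$ (cf. Section 6).

## 2 Preliminaries

**Notations.** Logarithms are natural, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|_p$ is the $L^p$ norm, with $1/\infty=0$. We write $I^Z(X;Y)$ for the mutual information under the conditional law given $Z$, so that $I(X;Y|Z)=\mathbb E I^Z(X;Y)$.

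**Federated Learning Problem Setup.** Client distributions $\mu_1,\dots,\mu_K$ are i.i.d. from a meta-distribution $\mathcal D$. Client $i$ holds $S_i=(Z_{i,j})_{j\le n}\sim\mu_i^{\otimes n}$. An FL algorithm $\mathcal A$ is any Markov kernel from $S=(S_i)_{i\le K}$ to a model $W$. For a nonnegative loss $\ell$, let $L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ and $L_{\mathcal D}(w)=\mathbb E_{\mu\sim\mathcal D}L_\mu(w)$. The average losses on $S_i$ and $S$ are $L_{S_i}$ and $L_S$. All expected risks are assumed finite.

**Generalization Error.** The error $\mathcal E_{\mathcal D}=\mathbb E[L_{\mathcal D}(W)-L_S(W)]$ is the sum of
$$
\mathcal E_{PG}=\frac1K\sum_i\mathbb E[L_{\mathcal D}(W)-L_{\mu_i}(W)]
\quad\text{and}\quad
\mathcal E_{OG}=\frac1K\sum_i\mathbb E[L_{\mu_i}(W)-L_{S_i}(W)].
$$

**CMI Framework for FL.** We use the construction of Wang et al. (2025). For each $i$, draw two independent candidates $\tilde\mu_{i,0},\tilde\mu_{i,1}\sim\mathcal D$. Candidate $c$ receives an $n\times2$ supersample $\widetilde Z^{i,c}$ of i.i.d. examples. Independent fair bits $U^{i,c}_j$ pick the training entry of each row, and an independent fair bit $V_i$ picks the participating candidate. Thus $\mu_i=\tilde\mu_{i,V_i}$. Writing $\widetilde Z^i$ and $U^i$ for the variables of both candidates, set
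$$
a_i=I(W;V_i\mid\widetilde Z^i,U^i),\qquad b_{ij}=I(W;U_j^{i,V_i}\mid\widetilde Z^i,V_i).
$$
Let $a$ and $b$ be the averages of the $a_i$ and of the $b_{ij}$. Independence of the selector bits gives
$$
a\le \frac{I(W;V\mid\widetilde Z,U)}{K},\qquad b\le \frac{I(W;U\mid\widetilde Z,V)}{Kn}.\tag{1}
$$

**Moments and Heterogeneity.** Fix $p\in[2,\infty]$, and let $\mu'\sim\mathcal D$ be a fresh client. *Condition* $(M_p)$ requires $\|\ell(W,Z)-\ell(W,Z')\|_p\le1$ in each of three cases:

1. $Z=Z_{i,j}$, and $Z'$ is fresh from $\mu_i$;
2. $Z$ and $Z'$ are fresh from $\mu_i$;
3. $Z$ and $Z'$ are fresh from $\mu'$.

The constant $1$ is a normalization, and every loss in $[0,1]$ satisfies $(M_\infty)$. We measure heterogeneity by
$$
\sigma=\|L_{\mu'}(W)-L_{\mathcal D}(W)\|_2,\qquad \tau=\max_i\|L_{\mu_i}(W)-L_{\mu'}(W)\|_p.
$$
We assume $\tau<\infty$. Since $\mu'$ is independent of $(W,\mu_i)$, we have $\sigma\le\tau$. Both quantities vanish for identical clients, and both are at most $1$ for losses in $[0,1]$.

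## 3 Product-Form CMI Bound

For losses in $[0,1]$, Theorem 3.1 of Wang et al. (2025) states that
$$
|\mathcal E_{\mathcal D}|\le\frac1K\sum_i\mathbb E\sqrt{2I^{\widetilde Z^i,U^i}(W;V_i)}+\frac1{Kn}\sum_{i,j}\mathbb E\sqrt{2I^{\widetilde Z^i,V_i}(W;U_j^{i,V_i})}.\tag{2}
$$
By Jensen's inequality, the right side is at most $\sqrt{2a}+\sqrt{2b}$. The next lemma lets us link the two levels.

**Lemma 3.1.** *Fix $i$. Let $P$ be the law of $(W,\tilde\mu_{i,V_i},\widetilde Z^{i,V_i})$, and let $Q$ be the law of $(W,\tilde\mu_{i,1-V_i},\widetilde Z^{i,1-V_i})$. There is a measurable set $E$ such that $P(E)\le6a_i$, and $P\le3Q$ on the complement of $E$.*

We call a client *exposed* on $E$. Exposure is rare when $a_i$ is small. It is also defined without the sample selectors, so the sample-level CMI can be applied on this rare event alone. On the complement, the client's gap has size $O(n^{-1/2})$ in $L^2$, and the client-level CMI can be applied at that smaller scale.

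### 3.1 Main CMI Bound

**Theorem 3.1.** *Under $(M_p)$,*
$$
|\mathcal E_{PG}|\le2\sigma\sqrt{2a}+\tau(2a)^{1-1/p},\tag{3}
$$
$$
|\mathcal E_{OG}|\le\sqrt{\frac{22a}{n}}+(6a)^{1/2-1/p}\sqrt{2b}.\tag{4}
$$
*In particular, for every loss in $[0,1]$, taking $p=\infty$ gives*
$$
|\mathcal E_{\mathcal D}|\le5\sqrt a\left(\sqrt b+\frac1{\sqrt n}+\sigma+\tau\sqrt a\right).\tag{5}
$$

The bracket in (5) is at most $4$, so the order is never worse than $\sqrt a+\sqrt b$. The gain is unbounded as the bracket tends to zero.

For example, suppose both CMI terms on the right of (1) are $O(1)$. Then (2) yields $O(K^{-1/2})$, while (5) yields
$$
O\!\left(\frac{\sigma}{\sqrt K}+\frac\tau K+\frac1{\sqrt{Kn}}\right).
$$
No assumption of small empirical risk is needed.

**Remark 3.1.** The first term of (2) already bounds the whole of $|\mathcal E_{\mathcal D}|$ (Appendix B.4). Hence it cannot vanish for identical clients unless the error does, contrary to the argument given for Corollary 3.2 of Wang et al. (2025). The conclusion of that corollary is unaffected, because $\mathcal E_{PG}=0$ there. The minimum of this first term and (5) never exceeds (2).

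**Remark 3.2.** Conditioning $b_{ij}$ on the client's whole supersample is essential. If it is conditioned on row $j$ only, then (5) is false with any constant in place of $5$ (Appendix D.4).

### 3.2 Matching Lower Bound

Define
$$
\Phi(a,b,\sigma,\tau)=\sigma\sqrt a+\tau a^{1-1/p}+\sqrt{b\wedge\frac an}+a^{1/2-1/p}\sqrt{a\wedge b}.
$$

**Theorem 3.2.** *Under $(M_p)$, we have $|\mathcal E_{\mathcal D}|\le5\Phi(a,b,\sigma,\tau)$.*

*Moreover, fix any $K,n\ge1$, $p\in[2,\infty]$, $\alpha,\beta\in(0,1]$ and $0\le\sigma_0\le\tau_0\le1$. Let $\mathcal E^*$ be the supremum of $|\mathcal E_{\mathcal D}|$ over all problems and algorithms satisfying $(M_p)$, $a\le\alpha$, $b\le\beta$, $\sigma\le\sigma_0$ and $\tau\le\tau_0$. Then*
$$
\tfrac19\,\Phi(\alpha,\beta,\sigma_0,\tau_0)\le\mathcal E^*\le5\,\Phi(\alpha,\beta,\sigma_0,\tau_0).
$$
*For $p=\infty$, the lower bound holds with losses in $[0,1]$.*

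Thus no guarantee based on upper bounds for these four quantities can improve on $\Phi$ by more than a constant. For bounded losses and $\tau_0=0$, the worst case has three regimes.

| Budgets | Order of $\mathcal E^*$ |
|---|---|
| $\beta\le\alpha/n$ | $\sqrt\beta$ |
| $\alpha/n\le\beta\le\alpha$ | $\sqrt{\alpha/n}+\sqrt{\alpha\beta}$ |
| $\beta\ge\alpha$ | $\sqrt{\alpha/n}+\alpha$ |

For heavy tails, the theorem shows that the exponent $1/2-1/p$ in (4) is optimal.

## 4 CMI Bounds for Hierarchical FL

We now take the sampling model of Filatrella et al. (2026). A tree of depth $d$ has branching numbers $n_1,\dots,n_d$, and hence $N_k=n_1\cdots n_k$ nodes at depth $k$, with $N_0=1$. The root has a fixed label. Given the labels above them, the nodes at each depth draw independent labels from a distribution determined by their parent's label. The leaf labels form $S$.

Let $L_k(w,\theta)$ be the expected loss at a fresh leaf below a depth-$k$ node with label $\theta$. Thus $L_0=L_{\mathcal D}$ and $L_d=\ell$. Let $\tau_k$ bound $|L_k(w,\theta)-L_k(w,\theta')|$ for all $w$ and all possible children $\theta,\theta'$ of a common parent label.

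For each node $v$ at depth $k$, draw an independent ghost copy of its subtree from the parent's label. Order the real and ghost subtrees by a fair bit $U_v$, which gives the position of the real one. Let $\mathcal G_k$ consist of the labels at depths less than $k$ and all $N_k$ ordered pairs. Set
$$
a_k=\frac1{N_k}\sum_{v\text{ at depth }k}I(W;U_v\mid\mathcal G_k),\qquad a_{-1}=a_0=1.
$$
In this section and in Appendices C and D, the subscript of $a_k$ denotes depth.

**Theorem 4.1.** *Let $\ell\in[0,1]$ and define*
$$
\Psi=\sum_{l=1}^d\tau_l\sum_{k=0}^l\sqrt{\frac{N_k}{N_l}\,a_{k-1}a_k}.
$$
*Then $\mathbb E|L_{\mathcal D}(W)-L_S(W)|\le8d\,\Psi$.*

*Conversely, fix $\tau_l\in[0,1]$ and budgets $\alpha_1,\dots,\alpha_d\in(0,1]$, with $\alpha_k$ nonincreasing and $N_k\alpha_k$ nondecreasing. Over problems and algorithms with these $\tau_l$ and with $a_k\le\alpha_k$, the supremum of the expected absolute gap is at least $\Psi/(8d^2)$, where $\Psi$ is evaluated at the budgets.*

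The absolute value is now inside the expectation, so the bound does not rely on cancellation between runs.

For $d=2$, write $I_1=I(W;V|\widetilde Z,U)$ and $I_2=I(W;U|\widetilde Z,V)$. Each selector is independent of its conditioning variables and of the other selectors at its level. Hence $a\le a_1\le I_1/K$ and $b\le a_2\le I_2/(Kn)$, which gives the following.

**Corollary 4.1.** *For $\ell\in[0,1]$,*
$$
\mathbb E|L_{\mathcal D}(W)-L_S(W)|\le16\left[\Big(\tau_1+\frac1{\sqrt n}\Big)\frac{1+\sqrt{I_1}}{\sqrt K}+\frac{\sqrt{I_1I_2}}{K\sqrt n}\right].
$$

By comparison, Corollary 3.1 of Wang et al. (2025) bounds $|\mathcal E_{\mathcal D}|$ by $\sqrt{2I_1/K}+\sqrt{2I_2/(Kn)}$.

## 5 CMI Bounds for Selective Model Aggregation

Suppose each client deterministically computes a local model described by $B$ bits. The server inspects all of them, selects $r$ by an arbitrary rule, and outputs a fixed function of the selected models. One round of Krum or Multi-Krum (Blanchard et al., 2017) has this form.

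Given $(\widetilde Z,U)$, there are at most $2K$ candidate local models, so $I_1\le r\log(2K)$. Also $I_2\le H(W)\le rB$. Substituting into (1) and (5) proves the next result.

**Corollary 5.1.** *For such an algorithm and any loss in $[0,1]$,*
$$
|\mathcal E_{\mathcal D}|\le5\Big(\sigma+\frac1{\sqrt n}\Big)\sqrt{\frac{r\log(2K)}{K}}+\frac{5r}{K}\left(\tau\log(2K)+\sqrt{\frac{B\log(2K)}n}\right).
$$

Up to a logarithm, the term containing the model size $B$ decays as $r/K$. The same information estimates in (2) give only $\sqrt{r/K}$. Factors of $1/K$ were previously obtained for model averaging with Bregman losses (Barnes et al., 2022; Wang et al., 2025). Here the loss needs no such structure.

## 6 Analytical Verification

We compare the bounds on a simple personalized predictor. Each client has a tag $c\sim\mathrm{Unif}[0,1]$ and examples $(c,y)$ with uniform labels $y\in\{\pm1\}$. Let $n$ be odd. The model stores each participant's tag and majority label. It predicts that label on a stored tag and $+1$ elsewhere. The loss is zero-one.

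**True error.** Every client risk equals $1/2$, so $\sigma=\tau=0$. The error is half the expected absolute average of $n$ random signs, which is $\Theta(n^{-1/2})$.

**Our bound.** Here $a=\log2$. Given $(\widetilde Z^i,V_i)$, only one bit of $W$ depends on $U^{i,V_i}$, so $b\le(\log2)/n$. Equations (3) and (4) give $|\mathcal E_{\mathcal D}|\le7/\sqrt n$.

**Earlier bounds.** The first term of (2) equals $\sqrt{2\log2}>1$.

For a loss that is $L$-Lipschitz in $w$, the client term in Theorem 5 of Filatrella et al. (2026) is $2L\,\mathbb E\,\mathbb W_1(P_{W|\tilde\mu_i,V_i},P_{W|\tilde\mu_i})$. Let $c_0$ be the tag of candidate $0$. The function $w\mapsto\ell(w,(c_0,+1))$ has conditional mean $1/2$ if $V_i=0$ and $0$ if $V_i=1$, so its mean under the mixture is $1/4$. Therefore $L\,\mathbb W_1\ge1/4$, and their bound is at least $1/2$ for every $K$, every $n$ and every metric.

## 7 Other Related Literature

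**Generalization Theory in Federated Learning.** Hu et al. (2023) study both gaps through uniform convergence. Kavian et al. (2025) use CMI to examine heterogeneity among a fixed set of clients. Meta-learning has a similar two-level structure, for which Hellström & Durisi (2022) and Wen et al. (2025) give bounds that add the levels or merge them into one information term. We know of no earlier bound in which the levels multiply.

**Refinements of CMI.** Information about one selector given a whole supersample was introduced by Haghifam et al. (2020). Harutyunyan et al. (2022) show that conditioning on the whole supersample supports conclusions that conditioning on one row cannot. Remark 3.2 is another instance of this. Lu et al. (2026) unify several supersample constructions.

Wang & Mao (2024) prove single-level bounds of the form $\sqrt{\text{variance}\cdot I}+I$ and also treat unbounded losses. Our Lemma A.1 is a variant of their inequalities, and (3) is a direct application of it. The new steps are the interaction between levels in (4) and Theorem 4.1, and the matching lower bounds.

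Evaluated CMI and Wasserstein bounds use different quantities and can be smaller than ours on particular problems. Theorem 3.2 concerns what the hypothesis-based terms $a$ and $b$ can certify.

## 8 Concluding Remarks

We have shown that client-level and sample-level CMI control the FL error through their product, and we have found the optimal dependence on both. Sharp numerical constants, and the best dependence on depth in Theorem 4.1, remain open.

# Appendix

Appendix A contains two technical lemmas. Appendices B and C prove the upper bounds of Sections 3 and 4. Appendix D proves the lower bounds.

## A Technical Lemmas

The KL divergence of a random sign with mean $x$ from a fair sign is
$$
\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
$$
Since $\phi(1)=\log2$, for $|x|\le1$ we have
$$
x^2/2\le\phi(x)\le x^2\log2.\tag{6}
$$

**Lemma A.1.** *Let $J$ be a fair bit, $\mathcal F$ a $\sigma$-field, $\iota=I(J;\mathcal F)$ and $m=\mathbb E[(-1)^J|\mathcal F]$. Then $\mathbb Em^2\le2\iota$. If $F_0,F_1\in L^2$ are $\mathcal F$-measurable, $F_{\rm in}=F_J$ and $F_{\rm out}=F_{1-J}$, then*
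$$
|\mathbb E[F_{\rm in}-F_{\rm out}]|\le\sqrt{2\iota}\,\|F_{\rm in}-F_{\rm out}\|_2,\tag{7}
$$
$$
|\mathbb E[F_{\rm in}-F_{\rm out}]|\le2\sqrt{2\iota}\,\|F_{\rm out}\|_2+(2\iota)^{1-1/p}\|F_{\rm in}-F_{\rm out}\|_p.\tag{8}
$$

*Proof.* We have $\iota=\mathbb E\phi(m)\ge\mathbb Em^2/2$. Put $\xi=(-1)^J$ and $D=F_0-F_1$. Then $F_{\rm in}-F_{\rm out}=\xi D$ has conditional mean $mD$, and Cauchy–Schwarz gives (7).

Since $2F_{\rm out}=F_0+F_1-\xi D$,
$$
\mathbb E[2m(m-\xi)F_{\rm out}\mid\mathcal F]=m(1-m^2)D.
$$
Consequently,
$$
\mathbb E[\xi D]=2\,\mathbb E[m(m-\xi)F_{\rm out}]+\mathbb E[m^2\xi D].
$$
Now $\mathbb E[m^2(m-\xi)^2]=\mathbb E[m^2(1-m^2)]\le2\iota$. Also $\|m^2\|_{p'}\le(2\iota)^{1-1/p}$ for the conjugate exponent $p'$, because $|m|\le1$. Cauchy–Schwarz and Hölder's inequality give (8). ∎

**Lemma A.2** (convex Poincaré inequality; see Boucheron et al., 2013, Chapter 3). *Let $X_1,\dots,X_N$ be independent, each in an interval of length $t$. If $f:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm, then $\operatorname{Var}f(X)\le t^2L^2$.*

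*Proof.* Let $X^{(i)}$ be $X$ with coordinate $i$ resampled. The Efron–Stein inequality gives $\operatorname{Var}f(X)\le\sum_i\mathbb E(f(X)-f(X^{(i)}))_+^2$. For a subgradient $g$ at $X$, the $i$-th difference is at most $t|g_i|$, and $\sum_ig_i^2\le L^2$. ∎

## B Omitted Proofs in Section 3

Fix $i$, write $\tilde\mu_i=(\tilde\mu_{i,0},\tilde\mu_{i,1})$, and let
$$
\mathcal F=\sigma(W,\tilde\mu_i,\widetilde Z^i,U^i),\qquad \mathcal F'=\sigma(W,\tilde\mu_i,\widetilde Z^i,V_i).
$$
The bit $V_i$ is independent of $(\tilde\mu_i,\widetilde Z^i,U^i)$. The bits $U^{i,V_i}$ are independent of $(\tilde\mu_i,\widetilde Z^i,V_i)$. The model depends on $\tilde\mu_i$ only through $S_i$. Therefore
$$
I(V_i;\mathcal F)=a_i,\qquad I(U_j^{i,V_i};\mathcal F')=b_{ij}.
$$
We apply Lemma A.1 *at client level* with $(V_i,\mathcal F)$, and *at sample level* with $(U_j^{i,V_i},\mathcal F')$.

We use two further facts. The distribution, supersample and selectors of the non-participating candidate are independent of $W$ and of the participating candidate. Also, given $(W,\mu_i,S_i)$, the participant's held-out entries are i.i.d. from $\mu_i$.

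### B.1 Proof of Lemma 3.1

Let $E$ be a positive set in the Hahn decomposition of $P-3Q$. Then $Q(E)\le P(E)/3$, and $P\le3Q$ on $E^c$.

Put $e_c=\mathbf 1_E(W,\tilde\mu_{i,c},\widetilde Z^{i,c})$. Applying (7) at client level to $F_c=e_c$ gives
$$
\tfrac49P(E)^2\le(P(E)-Q(E))^2\le2a_i\big(P(E)+Q(E)\big)\le\tfrac83a_iP(E).
$$
Hence $P(E)\le6a_i$. ∎

### B.2 Proof of Theorem 3.1

**Participation gap.** Apply (8) at client level to $F_c=L_{\mathcal D}(W)-L_{\tilde\mu_{i,c}}(W)$. Here $\mathbb EF_{\rm out}=0$, $\|F_{\rm out}\|_2=\sigma$ and $\|F_{\rm in}-F_{\rm out}\|_p\le\tau$. Averaging over $i$ and using concavity gives (3).

**Out-of-sample gap.** For candidate $c$, let $R_c$ and $R'_c$ be the average losses of $W$ on its selected and held-out entries. Define
$$
G_c=R'_c-R_c,\qquad H_c=L_{\tilde\mu_{i,c}}(W)-R'_c,\qquad T_c=2L_{\tilde\mu_{i,c}}(W)-R_c-R'_c.
$$
Then $G_c=T_c-2H_c$. The variable $T_c$ is a function of $(W,\tilde\mu_{i,c},\widetilde Z^{i,c})$ alone, because $R_c+R'_c$ does not involve the selectors.

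On $G$, $H$, $T$ and $e$, the subscripts "in" and "out" mean $c=V_i$ and $c=1-V_i$. Client $i$ contributes $\mathbb EG_{\rm in}/K$ to $\mathcal E_{OG}$.

By cases 2 and 3 of $(M_p)$, the loss on a fresh example has expected conditional variance at most $1/2$, given $W$ and the client distribution. Thus
$$
\mathbb EH_{\rm in}^2\le\frac1{2n},\qquad \mathbb EG_{\rm out}^2\le\frac1n,\qquad \mathbb ET_{\rm out}^2\le\frac1n.\tag{9}
$$

*Exposed part.* The indicator $e_{\rm in}$ is $\mathcal F'$-measurable. Apply (7) at sample level to
$$
F_u=e_{\rm in}\big(L_{\mu_i}(W)-\ell(W,\widetilde Z^{i,V_i}_{j,u})\big),\qquad u\in\{0,1\}.
$$
By Hölder's inequality and case 1 of $(M_p)$, we have $\|F_0-F_1\|_2\le P(E)^{1/2-1/p}$. Averaging over $j$ and using Lemma 3.1,
$$
|\mathbb E[e_{\rm in}G_{\rm in}]|\le(6a_i)^{1/2-1/p}\,\frac1n\sum_j\sqrt{2b_{ij}}.\tag{10}
$$

*Unexposed part.* Now take $F_c=(1-e_c)G_c$ at client level. The non-participant's selectors are fair and independent of $(W,\tilde\mu_i,\widetilde Z^i,V_i,U^{i,V_i})$. Averaging over them shows that
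$$
\mathbb EF_{\rm out}=0,\qquad \mathbb E[F_{\rm in}F_{\rm out}]=0.
$$
Since $P\le3Q$ on $E^c$, (9) gives $\mathbb E[(1-e_{\rm in})T_{\rm in}^2]\le3\,\mathbb ET_{\rm out}^2\le3/n$. Using $G=T-2H$, we obtain $\|F_{\rm in}\|_2\le(\sqrt3+\sqrt2)/\sqrt n$. Hence
$$
\|F_{\rm in}-F_{\rm out}\|_2^2\le\frac{(\sqrt3+\sqrt2)^2+1}{n}\le\frac{11}n,
$$
and (7) yields
$$
|\mathbb E[(1-e_{\rm in})G_{\rm in}]|\le\sqrt{22a_i/n}.\tag{11}
$$

Add (10) and (11), and average over $i$. The map $(x,y)\mapsto x^{1/2-1/p}y^{1/2}$ is concave, so (4) follows. Adding (3) and (4) at $p=\infty$ gives (5). ∎

### B.3 Proof of the Upper Bound in Theorem 3.2

By (3), $|\mathcal E_{PG}|$ is at most $5$ times the sum of the first two terms of $\Phi$. We show that $|\mathcal E_{OG}|$ is at most $5$ times the sum of the last two.

*Case $a/n\le b\le a$.* This follows from (4).

*Case $b<a/n$.* Apply (8) at sample level to $F_u=L_{\mu_i}(W)-\ell(W,\widetilde Z^{i,V_i}_{j,u})$. Here $\|F_{\rm out}\|_2^2\le1/2$ and $\|F_{\rm in}-F_{\rm out}\|_p\le1$. Averaging over $i,j$ gives
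$$
|\mathcal E_{OG}|\le2\sqrt b+(2b)^{1-1/p}\le2\sqrt b+2a^{1/2-1/p}\sqrt b.
$$

*Case $b>a$.* Apply (8) at client level to $F_c=G_c$. We have $\mathbb EG_{\rm out}=0$, and Minkowski's inequality gives $\|G_{\rm in}-G_{\rm out}\|_p\le2$. With (9), averaging over $i$ gives
$$
|\mathcal E_{OG}|\le2\sqrt{2a/n}+4a^{1-1/p}.
$$

Finally, $\Phi$ is nondecreasing in each argument, which gives the bound on $\mathcal E^*$. ∎

### B.4 Proof of Remark 3.1

With $R_c$ as in Appendix B.2, $\mathbb E[R_{1-V_i}-R_{V_i}]=\mathbb E[L_{\mathcal D}(W)-L_{S_i}(W)]$ and $|R_0-R_1|\le1$. Apply (7) to $F_c=R_c$ under the conditional law given $(\widetilde Z^i,U^i)$. Taking expectations and averaging over $i$ bounds $|\mathcal E_{\mathcal D}|$ by the first term of (2). ∎

## C Omitted Proof in Section 4

We prove the upper bound of Theorem 4.1. Construct the ghosts for all depths on one probability space, independently given the real tree and $W$.

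For $v$ at depth $k\ge1$, let $\mathcal F_k=\sigma(W,\mathcal G_k)$ and $m_v=\mathbb E[(-1)^{U_v}|\mathcal F_k]$. Set $m_{\rm root}=1$. Real and ghost subtrees are exchangeable, so $U_v$ is independent of $\mathcal G_k$. Lemma A.1 then gives
$$
\rho_k^2:=\frac1{N_k}\sum_{v\text{ at depth }k}\mathbb Em_v^2\le2a_k.
$$
Let $\pi_v$ be the product of the $|m_u|$ along the path from the root to $v$, inclusive. For an array $x$ indexed by the nodes at depth $k$, write
$$
\langle x\rangle_k=\frac1{N_k}\sum_v\pi_v|x_v|.
$$

Fix $l\in\{1,\dots,d\}$. For $v$ at depth $l$ with parent $u$, put $g_v=L_{l-1}(W,\theta_u)-L_l(W,\theta_v)$. At smaller depths, define $g$ by averaging over children. Summed over $l$, the values $g_{\rm root}$ telescope to $L_{\mathcal D}(W)-L_S(W)$. Set
$$
s_k=\tau_l\sqrt{N_k/N_l},\qquad \Gamma=s_0+\sum_{k=1}^ls_k\rho_{k-1}\rho_k.
$$
Since $\rho_{k-1}\rho_k\le2\sqrt{a_{k-1}a_k}$, it suffices to prove $\mathbb E|g_{\rm root}|\le4l\,\Gamma$.

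**Step 1: a pathwise recursion.** For $v$ at depth $k\in\{1,\dots,l\}$, let $g'_v$ be $g_v$ computed on the ghost subtree of $v$. For $u$ at depth $k-1$, let $h_u$ be the average of $g'_v$ over its children.

The sum $g_u+h_u$ is $\mathcal F_k$-measurable. Also $g_v-g'_v=(-1)^{U_v}D_v$ for an $\mathcal F_k$-measurable $D_v$. Conditioning the identity $g_u+h_u=(g_u-h_u)+2h_u$ on $\mathcal F_k$ gives
$$
g_u=\frac1{n_k}\sum_{v\text{ child of }u}m_vD_v+2\,\mathbb E[h_u|\mathcal F_k]-h_u.
$$
We use $|D_v|\le|g_v|+|g'_v|$ for $k<l$, and $|D_v|\le\tau_l$ for $k=l$. Iterating from the root,
$$
|g_{\rm root}|\le\tau_l\langle1\rangle_l+\sum_{k=1}^{l-1}\langle g'\rangle_k+\sum_{k=0}^{l-1}\Big(\langle h\rangle_k+2\big\langle\mathbb E[h|\mathcal F_{k+1}]\big\rangle_k\Big).\tag{12}
$$
Keeping only the last two factors of $\pi_v$, Cauchy–Schwarz gives $\tau_l\,\mathbb E\langle1\rangle_l\le s_l\rho_{l-1}\rho_l\le\Gamma$. Counted with multiplicity, (12) has $4l-1$ other brackets. We show that each has mean at most $\Gamma$.

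**Step 2: removing the weights.** Given an array $x$ at depth $k$, set $\lambda_v=|x_v|$ at that depth. For $j=k,\dots,1$ and $u$ at depth $j-1$, set
$$
\bar\lambda_u=\Big(\frac1{n_j}\sum_{v\text{ child of }u}\lambda_v^2\Big)^{1/2},\qquad \lambda_u=(\bar\lambda_u-s_j)_+.
$$
Let $\Lambda(x)=\lambda_{\rm root}$. By induction, all these functions of $x$ are nonnegative and convex.

Let $\bar m_u\le1$ be the root mean square of $m_v$ over the children of $u$. By Cauchy–Schwarz,
$$
\frac1{n_j}\sum_{v\text{ child of }u}|m_v|\lambda_v\le\bar m_u\bar\lambda_u\le s_j\bar m_u+\lambda_u.
$$
Multiply by $\pi_u$, average over $u$, and use $\pi_u\le|m_u|$ in the first term. Another application of Cauchy–Schwarz gives
$$
\mathbb E\langle\lambda\rangle_j\le s_j\rho_{j-1}\rho_j+\mathbb E\langle\lambda\rangle_{j-1}.
$$
Hence every bounded random array $x$ at depth $k\le l$ satisfies
$$
\mathbb E\langle x\rangle_k\le\Gamma-s_0+\mathbb E\Lambda(x).\tag{13}
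$$
By Jensen's inequality, $\mathbb E\Lambda(\mathbb E[h|\mathcal F_{k+1}])\le\mathbb E\Lambda(h)$. It remains to prove $\mathbb E\Lambda(x)\le s_0$ for $x=g'$ and $x=h$.

**Step 3: concentration of the ghosts.** Condition on $W$, the real tree, and the ghost labels at depths less than $l$. Each $x_v$ at depth $k$ is then the average of its own block of $N_l/N_k$ centered variables. All these variables are independent, and each lies in an interval of length $\tau_l$. Therefore $\mathbb E\lambda_v^2\le s_k^2$ at depth $k$.

Suppose $\mathbb E\lambda_v^2\le s_j^2$ at depth $j$, and let $u$ have depth $j-1$. Then $\mathbb E\bar\lambda_u\le s_j$.

As a function of the underlying variables below $u$, $\bar\lambda_u$ is convex and $\sqrt{N_{j-1}/N_l}$-Lipschitz. Indeed, a block average has Lipschitz constant $\sqrt{N_k/N_l}$. Taking a root mean square over $n_i$ disjoint blocks divides the constant by $\sqrt{n_i}$, and thresholding does not increase it. Lemma A.2 therefore gives
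$$
\mathbb E\lambda_u^2\le\operatorname{Var}\bar\lambda_u\le s_{j-1}^2.
$$
Induction yields $\mathbb E\Lambda(x)\le s_0$. Together with (12) and (13), this completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 A Family of Problems

We work in the tree of Section 4. The two-level setting is $d=2$, $N_1=K$, $N_2=Kn$. Fix $l\le d$, $q\in(0,1]$, $\gamma\in[0,1]$, $R\ge0$ and an integer $M$.

Each depth-one node draws a type $t\sim\mathrm{Bernoulli}(q)$. Each depth-$l$ node draws a uniform address $x\in[M]$ and a uniform sign $y$. All draws are independent, and descendants inherit these values. For $w\in\{\pm1\}^M$, let
$$
\ell(w,(t,x,y))=\frac R2(1-t\,y\,w_x)\in[0,R].
$$
The algorithm draws the coordinates of $W$ independently given $S$. If exactly one depth-$l$ training node has address $x$, then $W_x$ has mean $\gamma ty$, using that node's type and sign. Otherwise $W_x$ has mean zero.

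**Lemma D.1.** *In this problem one may take $\tau_l=R$ and $\tau_k=0$ for $k\ne l$. As $M\to\infty$, $\mathcal E_{\mathcal D}\to Rq\gamma/2$. We have $a_k=0$ for $k>l$, and for all sufficiently large $M$,*
$$
a_k\le q\min\{2,\ \gamma^2N_l/N_k\},\qquad 1\le k\le l.
$$

*Proof.* At depths less than $l$, all risks equal $R/2$. At depths greater than $l$, children copy their parent, so real and ghost subtrees coincide. This proves the claims on $\tau_k$, and that $a_k=0$ for $k>l$. The error equals $\frac R2q\gamma(1-1/M)^{N_l-1}$.

Let $k\le l$. If $\gamma=0$, then $W$ is independent of the data and $a_k=0$, so assume $\gamma>0$. The $2N_l$ addresses in $\mathcal G_k$ are distinct except with probability at most $2N_l^2/M$.

Condition on a value of $\mathcal G_k$ with distinct addresses. The coordinates of $W$ addressed outside the pair of $v$ are independent of $U_v$ together with the coordinates addressed inside it. So only the latter carry information about $U_v$. We bound this information in two ways.

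First, it is at most $\log2$, and it is zero unless one of the two subtrees has type $1$. That event has probability at most $2q$.

Second, it is at most the mean KL divergence of these coordinates, given $U_v$, from uniform signs. This divergence is $(N_l/N_k)\phi(\gamma)$ when the real subtree has type $1$, and zero otherwise.

Averaging and using (6),
$$
a_k\le\log2\,\Big(q\min\{2,\gamma^2N_l/N_k\}+2N_l^2/M\Big).
$$
Since $\log2<1$, the claim holds for large $M$. ∎

### D.2 Proof of the Lower Bound in Theorem 3.2

Recall that $a\le a_1$ and $b\le a_2$. We treat the four terms of $\Phi$ in order, letting $M\to\infty$ whenever Lemma D.1 is used.

*First term.* Take $l=1$, $q=1$, $\gamma^2=\alpha$ and $R=\sigma_0$. Loss differences within a client vanish, $\sigma\le\tau\le\sigma_0$, $a\le\alpha$ and $b=0$. Thus $\mathcal E^*\ge\frac12\sigma_0\sqrt\alpha$.

*Second term.* Here we use a different problem. Each client is a point mass at a uniform $z\in[0,1]$. The model is a list that includes each participant's point independently with probability $\alpha$. Set $\ell(w,z)=R\,\mathbf 1\{z\notin w\}$ with $R=\tau_0\alpha^{-1/p}$.

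Loss differences within a client vanish, $a=\alpha\log2$, $b=0$, $\sigma=0$ and $\tau=\tau_0$. The error is $R\alpha$, so $\mathcal E^*\ge\tau_0\alpha^{1-1/p}$.

For the remaining terms, take $l=2$ and $R=q^{-1/p}$ in Lemma D.1. Then $\sigma=\tau=0$. Loss differences within a client of type $t$ are at most $Rt$, so $(M_p)$ holds.

*Third term.* The choice $q=1$, $\gamma^2=\beta\wedge(\alpha/n)$ meets both budgets. It gives $\mathcal E^*\ge\frac12\sqrt{\beta\wedge(\alpha/n)}$.

*Fourth term.* The choice $q=\alpha/2$, $\gamma^2=(\alpha\wedge\beta)/\alpha$ gives $a\le2q=\alpha$ and $b\le q\gamma^2\le\beta$. Hence
$$
\mathcal E^*\ge\tfrac12q^{1-1/p}\gamma\ge\tfrac14\alpha^{1/2-1/p}\sqrt{\alpha\wedge\beta}.
$$

Summing, $\Phi(\alpha,\beta,\sigma_0,\tau_0)\le(2+1+2+4)\,\mathcal E^*$. For $p=\infty$, all four problems have $R\le1$. ∎

### D.3 Proof of the Lower Bound in Theorem 4.1

The sum $\Psi$ has $d(d+3)/2\le2d^2$ terms, so it suffices to attain one quarter of each. Put $\alpha_0=1$. For the term $(l,k)$ with $k\ge1$, use Lemma D.1 with
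$$
R=\tau_l,\qquad q=\frac{\alpha_{k-1}}2,\qquad \gamma^2=\frac{\alpha_kN_k}{\alpha_{k-1}N_l}\le1.
$$
For $1\le j<k$, we have $a_j\le2q\le\alpha_j$. For $k\le j\le l$, we have $a_j\le\alpha_kN_k/N_j\le\alpha_j$. The error tends to $\frac14\tau_l\sqrt{\alpha_{k-1}\alpha_kN_k/N_l}$, and the expected absolute gap is at least the error.

For $k=0$, take $R=\tau_l$, $q=1$ and $\gamma=0$. The gap is $\tau_lX/2$, where $X$ is the average of $N_l$ independent fair signs. By Hölder's inequality,
$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac1{\sqrt{3N_l}}.
$$
The expected absolute gap is therefore at least $\tau_l/(4\sqrt{N_l})$. ∎

### D.4 Proof of Remark 3.2

Take $d=l=2$ and $q=\gamma=R=1$ in Appendix D.1, so that the clients are identical. Before running the algorithm, let the server retain each client independently with probability $\alpha$. Then $\sigma=\tau=0$, and the error tends to $\alpha/2$ as $M\to\infty$. Conditioning on the retention coins shows that $a\le\alpha$.

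The information conditioned on row $j$ alone is at most the mean $\chi^2$-divergence of $P_{W|Z_{i,j}}$ from the uniform law. Let $\nu$ be the mean vector used to draw $W$, and let $\nu'$ be a conditionally independent copy given $Z_{i,j}$. The mean divergence equals
$$
\mathbb E\prod_{x\in[M]}(1+\nu_x\nu'_x)-1.
$$
The product is at most $2^{Kn}$. With probability tending to one as $M\to\infty$, the supports of $\nu$ and $\nu'$ can meet only at the address of $Z_{i,j}$. They meet there, with equal signs, with probability tending to $\alpha^2$. The divergence therefore tends to $\alpha^2$.

For $n\ge\alpha^{-2}$, a row-conditioned version of (5) would imply $\alpha/2=O(\alpha^{3/2})$, which fails as $\alpha\to0$. ∎
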